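\documentclass[journal]{IEEEtran}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Simple Proof of the Wasserstein Continuity of the von Neumann Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the continuity bound of De Palma, Marvian, Trevisan and Lloyd for the von Neumann entropy of $n$ qudits in the quantum Wasserstein distance of order 1.
We depolarize every qudit of one of the two states, and evaluate the logarithm of the result on both states.
The only matrix inequalities involved are the Gibbs variational inequality and the monotonicity of the logarithm, and the only entropies involved are the two in the statement.
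One value of the noise parameter gives the original bound with its exact constants.
Another value gives the stronger bound of De Palma and Trevisan, which was obtained by a separate and longer argument.
\end{abstract}

\begin{IEEEkeywords}
Quantum Wasserstein distance, von Neumann entropy, continuity bounds, depolarizing noise.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{A}{cting} on a few qudits of a large system barely changes the entropy per qudit, even when the new state is orthogonal to the old one.
The quantum $W_1$ distance of De Palma, Marvian, Trevisan and Lloyd \cite{DMTL} turns this observation into a continuity property.
Their main result \cite[Theorem 1]{DMTL} is that any two states $\rho$ and $\sigma$ of $n$ qudits of dimension $d$ at distance $t$ satisfy
\begin{equation}\label{eq:main}
\left|S(\rho)-S(\sigma)\right| \le g(t) + t\ln\left(d^2\,n\right)\,,
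\end{equation}
where $g(t)=(t+1)\ln(t+1)-t\ln t$.
De Palma and Trevisan \cite[Theorem 9.1]{DT} later found a bound that depends only on the distance per qudit $w=t/n$:
\begin{equation}\label{eq:DT}
\frac{1}{n}\left|S(\rho)-S(\sigma)\right| \le h_2(w) + w\ln\left(d^2-1\right)\,,
\end{equation}
where $h_2(w)=-w\ln w-(1-w)\ln(1-w)$.

Both results face the same obstacle.
The distance is defined by splitting $\rho-\sigma$ into a sum of local differences.
Such a splitting is well suited to linear functions of the state, and the entropy is not linear.
It is therefore natural to look for an observable that can stand in for the entropy.

\subsection{Our contribution}
We show that the logarithm of a depolarized version of $\sigma$ is such an observable.
In \autoref{sec:ent}, we use it to prove that
\begin{equation}\label{eq:lambda}
\left|S(\rho)-S(\sigma)\right| \le n\ln\left(1+\left(d^2-1\right)\lambda\right) - t\ln\lambda
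\end{equation}
for any $0<\lambda\le1$, and we obtain \eqref{eq:main} by substituting a value of $\lambda$.
This simplifies the existing proofs in two respects:
\begin{itemize}
\item The proof of \eqref{eq:main} in \cite{DMTL}, the simplest that we know of, is short once several entropy inequalities are granted.
It compares the entropies of $2n+3$ states through the concavity of the entropy, the upper bound to the entropy of a mixture, a bound to the Shannon entropy of the mixing weights, and a lemma on the conditional entropy \cite[Lemma 5]{DMTL} that rests on subadditivity and on the Araki--Lieb inequality.
We use none of these.
We compare the scalar coefficients of two sums, take the logarithm, and apply the Gibbs variational inequality once.
\item The stronger bound \eqref{eq:DT} no longer needs its own method, since it follows from a second choice of $\lambda$.
The proof in \cite{DT} goes through the distance operator of a subspace, typical subspaces and a limit of many copies.
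\end{itemize}
No result of \cite{DMTL} or \cite{DT} is assumed.
The three textbook facts that we need are proved in a few lines each in Appendix~\ref{app:lemmas}.
We close in \autoref{sec:persp} with two variants of the argument.

\subsection{Related works}
The original proof of \eqref{eq:main} adapts the method of Alicki, Fannes and Winter \cite{AF,Winter}, in which $\rho$ and $\sigma$ are completed to a common mixture.
Our proof combines two other ideas, neither of which is ours.

The first is classical: the logarithm of any output distribution of a memoryless channel with positive transition probabilities is Lipschitz for the Hamming distance.
Polyanskiy and Wu, who attribute this fact to \cite{PV}, use it to compare the entropies of two such outputs \cite[Proposition 9]{PW}.
For arbitrary distributions they use couplings instead \cite[Proposition 8]{PW}.

The second comes from the work closest to ours, the proof by Berta, Costa Rico, Kossmann, Lami and Zeiss of the sharp continuity bound for the conditional entropy in the trace distance \cite[Theorem 1.1 and Remark 1.2]{BCKLZ}.
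They build a comparison state by applying random Weyl errors to one subsystem of $\sigma$, and control its logarithm by operator monotonicity.
For $n=1$, our operator $\tau$ is their comparison state up to normalization, and our estimates are theirs with a trivial conditioning system.
What we add is that independent errors on all the qudits give a single operator that obeys their two-sided estimate at each of the $n$ qudits, and that this is enough for both \eqref{eq:main} and \eqref{eq:DT}.

Local noise also enters the $W_1$ continuity bound of Mazzola, Sutter and Renner \cite{MSR} (see also \cite[Proposition 6]{GLHL}), which concerns the relative entropy from a convex set of states that is stable under the replacement of a qudit.
We have not compared our intermediate estimates with theirs, and we claim no priority for the Lipschitz estimate \eqref{eq:lip} taken by itself.

\section{Notation}
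We fix $d\ge2$ and $n\ge1$, and set $[n]=\{1,\ldots,n\}$.
We write $\mathcal{S}_n$ for the set of the density operators on $(\mathbb{C}^d)^{\otimes n}$, $\Tr_i$ for the partial trace over the $i$-th qudit, and $S(\rho)=-\Tr[\rho\ln\rho]$ for the entropy, with $0\ln0=0$.
The inequality $A\le B$ means that $B-A$ is positive semidefinite.

Let $U_0=\mathbb{I}_d,\,U_1,\,\ldots,\,U_{d^2-1}$ be the Weyl unitaries $X^aZ^b$, $a,\,b\in\mathbb{Z}_d$, where $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=\mathrm{e}^{2\pi\mathrm{i}j/d}|j\rangle$ for $j\in\mathbb{Z}_d$.
For any string $x\in\{0,\ldots,d^2-1\}^n$, let $U_x=U_{x_1}\otimes\ldots\otimes U_{x_n}$.
Let $|x|$ be the number of nonzero components of $x$, and $|x|_i$ the number of nonzero components other than the $i$-th.

\section{The quantum \texorpdfstring{$W_1$}{W1} distance}
We work directly from the definition:

\begin{defn}[Quantum $W_1$ distance \cite{DMTL}]
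For any $\rho,\,\sigma\in\mathcal{S}_n$, the distance $\|\rho-\sigma\|_{W_1}$ is the smallest value of $\sum_{i=1}^nc_i$ among the decompositions
\begin{equation}\label{eq:dec}
\rho-\sigma=\sum_{i=1}^nc_i\left(\rho^{(i)}-\sigma^{(i)}\right)
\end{equation}
with $c_i\ge0$, $\rho^{(i)},\,\sigma^{(i)}\in\mathcal{S}_n$ and $\Tr_i\rho^{(i)}=\Tr_i\sigma^{(i)}$.
\end{defn}

\begin{rem}\label{rem:n}
As in \cite{DMTL}, the products of marginals $\rho^{(i)}=\rho_{1\ldots i}\otimes\sigma_{i+1\ldots n}$ and $\sigma^{(i)}=\rho_{1\ldots i-1}\otimes\sigma_{i\ldots n}$ give a decomposition with every $c_i=1$.
Hence the distance is at most $n$, and the minimum exists by compactness.
\end{rem}

\section{\texorpdfstring{$W_1$}{W1} continuity of the von Neumann entropy}\label{sec:ent}
The following Theorem~\ref{thm:ent} contains \cite[Theorem 1]{DMTL}.

\begin{thm}[$W_1$ continuity of the entropy]\label{thm:ent}
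Let $\rho,\,\sigma\in\mathcal{S}_n$ and $t=\|\rho-\sigma\|_{W_1}$.
Then, \eqref{eq:lambda} holds for any $0<\lambda\le1$, and in particular
\begin{equation*}
\left|S(\rho)-S(\sigma)\right| \le g(t) + t\ln\left(d^2\,n\right)\,.
\end{equation*}
\begin{proof}
Let
\begin{equation}\label{eq:tau}
\tau=\sum_x\lambda^{|x|}\,U_x\,\sigma\,U_x^\dag\,,\qquad
\tau^{(i)}=\sum_x\lambda^{|x|_i}\,U_x\,\sigma\,U_x^\dag\,.
\end{equation}
A uniform sum over the Weyl unitaries of a qudit erases that qudit (Lemma~\ref{lem:weyl}).
Therefore $\tau\ge\lambda^nd^n\,\mathbb{I}>0$, and $\tau^{(i)}$, whose coefficients do not depend on $x_i$, acts as the identity on the $i$-th qudit.
Keeping only the term $x=0$, and then using $|x|_i\le|x|\le|x|_i+1$ term by term, we get
\begin{equation}\label{eq:order}
\sigma\le\tau\,,\qquad \lambda\,\tau^{(i)}\le\tau\le\tau^{(i)}\,.
\end{equation}
Since the logarithm is monotone (Lemma~\ref{lem:log}),
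\begin{equation}\label{eq:logs}
-\Tr[\sigma\ln\tau]\le S(\sigma)\,,\qquad \mathbb{I}\ln\lambda\le\ln\tau-\ln\tau^{(i)}\le0\,.
\end{equation}

Take a decomposition \eqref{eq:dec} with $\sum_ic_i=t$.
The operator $\ln\tau^{(i)}$ acts as the identity on the $i$-th qudit, so it has the same expectation value on $\rho^{(i)}$ and $\sigma^{(i)}$, and \eqref{eq:logs} gives
\begin{equation}\label{eq:lip}
\Tr\left[\left(\sigma^{(i)}-\rho^{(i)}\right)\ln\tau\right]\le-\ln\lambda\,.
\end{equation}
We then have
\begin{align}\label{eq:chain}
S(\rho) &\overset{\textnormal{(a)}}{\le} \ln\Tr\tau-\Tr[\rho\ln\tau]\nonumber\\
&\overset{\textnormal{(b)}}{\le} \ln\Tr\tau-\Tr[\sigma\ln\tau]-t\ln\lambda\nonumber\\
&\overset{\textnormal{(c)}}{\le} \ln\Tr\tau+S(\sigma)-t\ln\lambda\,,
\end{align}
where (a) is the Gibbs inequality (Lemma~\ref{lem:gibbs}), (b) is \eqref{eq:lip} summed with weights $c_i$, and (c) is \eqref{eq:logs}.
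Since $\Tr\tau=\sum_x\lambda^{|x|}=\left(1+(d^2-1)\lambda\right)^n$ and the roles of $\rho$ and $\sigma$ can be exchanged, \eqref{eq:lambda} is proved.

If $t=0$, then $\rho=\sigma$.
Otherwise, we choose
\begin{equation}
\lambda=\frac{t}{\left(t+1\right)d^2\,n}\,.
\end{equation}
The first term on the right-hand side of \eqref{eq:lambda} is at most $n\,d^2\lambda=\frac{t}{t+1}\le\ln(t+1)$, and the second is equal to $t\ln\frac{t+1}{t}+t\ln(d^2\,n)$.
These add up to $g(t)+t\ln(d^2\,n)$.
\end{proof}
\end{thm}

The best choice of $\lambda$ recovers \cite[Theorem 9.1]{DT}:

\begin{cor}[Continuity of the entropy per qudit]\label{cor:DT}
For any $\rho,\,\sigma\in\mathcal{S}_n$, the bound \eqref{eq:DT} holds with $w=\|\rho-\sigma\|_{W_1}/n$.
\begin{proof}
From Remark~\ref{rem:n} we have $w\le1$, and the case $w=0$ is trivial.
If $0<w\le1-d^{-2}$, we choose
\begin{equation}
\lambda=\frac{w}{\left(1-w\right)\left(d^2-1\right)}\le1\,,
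\end{equation}
and the right-hand side of \eqref{eq:lambda} divided by $n$ becomes
\begin{align}
&-\ln(1-w)+w\ln\frac{\left(1-w\right)\left(d^2-1\right)}{w}\nonumber\\
&=h_2(w)+w\ln\left(d^2-1\right)\,.
\end{align}
On the interval $1-d^{-2}\le w\le1$, the right-hand side of \eqref{eq:DT} is concave with endpoint values $\ln d^2$ and $\ln(d^2-1)$.
It is therefore at least $\ln d$, and \eqref{eq:DT} holds because both entropies lie between $0$ and $n\ln d$.
\end{proof}
\end{cor}

\section{Future perspectives}\label{sec:persp}
We have derived both continuity bounds from the operator inequalities \eqref{eq:order}.
These are checked term by term, so they persist in other settings.
We record two that may be useful in applications.

\begin{itemize}
\item {\bf Inhomogeneous systems}

Let the $i$-th qudit have dimension $d_i$, and let $0<\lambda_i\le1$.
In \eqref{eq:tau}, we give $x$ the coefficient $\prod_{j:x_j\neq0}\lambda_j$, and omit the factor $j=i$ in $\tau^{(i)}$.
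Then \eqref{eq:order}--\eqref{eq:lip} hold with $\lambda_i$ in place of $\lambda$, and for any decomposition \eqref{eq:dec} the entropies differ by at most
\begin{equation}
\sum_{i=1}^n\left(\ln\left(1+\left(d_i^2-1\right)\lambda_i\right)-c_i\ln\lambda_i\right)\,.
\end{equation}
The noise can thus be concentrated on the qudits where the two states differ.

\item {\bf Reference systems}

Suppose that all the states in \eqref{eq:dec} include a finite-dimensional reference system $R$, which is never traced out.
Then $\rho_R=\sigma_R$.
If this marginal has full rank, we have $\tau\ge\lambda^nd^n\,\mathbb{I}\otimes\sigma_R>0$, and the proof of \eqref{eq:lambda} is unchanged, with $t=\sum_ic_i$.
The rank condition is removed by mixing every state with a vanishing amount of the maximally mixed state.
The resulting bound does not depend on the dimension of $R$, and may be of use for sources with quantum side information.
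\end{itemize}

\appendices
\section{Lemmas}\label{app:lemmas}
The following facts are standard \cite{Wilde,Bhatia}.
We include their usual proofs so that the whole argument can be checked from linear algebra and calculus.

\begin{lem}[Weyl twirl]\label{lem:weyl}
For any operator $M$ on $\mathbb{C}^d\otimes\mathbb{C}^m$,
\begin{equation}
\sum_{k=0}^{d^2-1}\left(U_k\otimes\mathbb{I}_m\right)M\left(U_k\otimes\mathbb{I}_m\right)^\dag=d\;\mathbb{I}_d\otimes\Tr_1M\,.
\end{equation}
\begin{proof}
By linearity, we can take $M=|j\rangle\langle l|\otimes N$.
The sum over the powers of $Z$ turns $|j\rangle\langle l|$ into $d\,\delta_{jl}\,|j\rangle\langle j|$, and the sum over the powers of $X$ turns this into $d\,\delta_{jl}\,\mathbb{I}_d$.
\end{proof}
\end{lem}

\begin{lem}[Monotonicity of the logarithm]\label{lem:log}
If $0<A\le B$, then $\ln A\le\ln B$.
Consequently, if $\sigma$ is a state, $B>0$ and $\sigma\le B$, then $-\Tr[\sigma\ln B]\le S(\sigma)$.
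\begin{proof}
For $s\ge0$, let $A_s=A+s\,\mathbb{I}$ and $B_s=B+s\,\mathbb{I}$.
The operator $A_s^{-1/2}B_sA_s^{-1/2}$ is at least $\mathbb{I}$, so its inverse is at most $\mathbb{I}$, \emph{i.e.}, $B_s^{-1}\le A_s^{-1}$.
Therefore,
\begin{equation}
\ln B-\ln A=\int_0^\infty\left(A_s^{-1}-B_s^{-1}\right)\mathrm{d}s\ge0\,.
\end{equation}
For the second claim, take the expectation value on $\sigma$ of $\ln(\sigma+\epsilon\,\mathbb{I})\le\ln(B+\epsilon\,\mathbb{I})$ and let $\epsilon\to0^+$.
\end{proof}
\end{lem}

\begin{lem}[Gibbs variational inequality]\label{lem:gibbs}
For any state $\rho$ and any $B>0$,
\begin{equation}
S(\rho)\le\ln\Tr B-\Tr[\rho\ln B]\,.
\end{equation}
\begin{proof}
Let $p_j$ be the nonzero eigenvalues of $\rho$ and $b_k$ the eigenvalues of $B$, with orthonormal eigenvectors $\psi_j$ and $\phi_k$, and let $q_{jk}=|\langle\psi_j|\phi_k\rangle|^2$.
Since $\sum_kq_{jk}=1$ and $\sum_jq_{jk}\le1$, Jensen's inequality gives
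\begin{align}
S(\rho)+\Tr[\rho\ln B]&=\sum_{j,k}p_j\,q_{jk}\ln\frac{b_k}{p_j}\nonumber\\
&\le\ln\sum_{j,k}q_{jk}\,b_k\le\ln\Tr B\,,
\end{align}
as required.
\end{proof}
\end{lem}

\end{document}
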